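# Simultaneous grouping pursuit and feature selection in polynomial time over an unknown Gaussian network of bounded treewidth

Claude

*Autonomous unpublished manuscript*

## Summary

Zhu, Shen and Pan studied least squares constrained by the number of selected features and the number of broken ties over a graph. They derived oracle reconstruction under a degree-of-separation condition that tolerates perfectly correlated predictors, but only for a global minimizer. We attain a guarantee of the same form in polynomial time. The predictors are assumed to be Gaussian and Markov over a network of bounded treewidth that contains the grouping graph. Neither the network nor the covariance matrix need be known, and the covariance may be singular. For $s$ features among $p$, the method needs $O(s\log^3p)$ observations, or $O(s\log(ep/s))$ if the network is known. Its number of arithmetic operations is polynomial in $n$, $p$ and the ratio of a coefficient bound to the noise level. Best subset selection is the case of an empty grouping graph. Unless $\mathrm{NP}=\mathrm{RP}$, the result does not extend to planar networks, and the dependence on the coefficient bound cannot be made polylogarithmic.

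**Key words:** Best subset selection, canonical correlation, collinearity, graphical model, oracle estimator.

## 1 Introduction and background

Highly correlated predictors are a central difficulty in feature selection. Zhu, Shen and Pan [21] proposed to overcome it by tying coefficients together along a graph. Their condition for oracle reconstruction involves no eigenvalue of the design. It requires only that each wrong model fit the true mean badly. Conditions of this kind also govern best subset selection [9, 18]. These results concern the global solution of an NP-hard problem, whereas the algorithm of [21] seeks a local solution. It was left unresolved whether an efficient method can deliver the promised resistance to collinearity, and for which networks.

The closest algorithmic result is that of Kelner, Koehler, Meka and Rohatgi [13]. For a Gaussian design with a *known* network of treewidth $t$, they obtain nearly optimal prediction from $O(st\log^3p)$ observations by preconditioning the Lasso. Their running time is polynomial in $t$ and needs no coefficient bound, but their guarantee covers neither exact selection nor grouping. Latent factor designs are treated in [14], with a sample size quadratic in $s$. For coefficients that are piecewise constant over a graph, the guarantee of [20] depends on the condition number.

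Estimating the network first does not solve the problem. The guarantees of [12, 15] need lower bounds on the nonzero partial correlations. Without these, the network cannot be recovered at any prescribed sample size. Methods that learn a bounded-treewidth model in Kullback–Leibler divergence [6, 16] use a sample size polynomial in $p$.

This article has three main results.

First, suppose the network is unknown and has bounded treewidth. From $O(s\log^3p)$ Gaussian observations, we construct a tree-structured quadratic form that approximates the sample Gram form on all $2s$-sparse vectors, to any fixed relative accuracy. This yields an approximate global solution of the constrained problem of [21], with bounded coefficients, for every response vector (Theorem 1).

Second, when tuned as in [21], this solution reconstructs the oracle estimator under a degree-of-separation condition (Theorem 2 and Corollary 1). For selection alone, the required separation has the order $\sigma^2\log p/n$ that is necessary in general [18]. The method also attains the prediction rate of exhaustive search (Theorem 3).

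Third, unless $\mathrm{NP}=\mathrm{RP}$, such reconstruction is impossible in polynomial time on every minor-closed class of networks with unbounded treewidth (Theorem 4). Hardness already occurs when the dependence graph and the grouping graph are each a union of disjoint paths.

The main technical step is that a sum over canonical correlations is exactly additive along a tree decomposition. Tests on sets of constant size therefore control the dependence between sets of size $s$, at a cost of $\sqrt s$ and with no conditioning assumption.

Several ingredients have earlier sources. Bounding the dependence of large sets by that of small ones, and partitioning variables accordingly, is due to Chechetka and Guestrin [6], whose bound grows with $p$. Learning only the low-order marginals of a tree Ising model is studied in [4, 5]. The separator recursion follows Robertson and Seymour [17]. Dynamic programming for a *given* structured quadratic appears in [2, 7]. Our outer iteration is a preconditioned form of iterative hard thresholding [3, 13].

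Section 2 introduces the method, and Section 3 its computation. Section 4 gives the statistical theory and the lower bounds. Sections 5 and 6 contain examples and discussion, and Section 7 contains the proofs.

## 2 Proposed method

Consider the model
$$Y=X\beta^0+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1}$$
where $X=(x_1,\dots,x_p)$ has independent $N(0,\Sigma)$ rows, is independent of $\varepsilon$, and $p\ge3$. A grouping graph $(\mathcal N,\mathcal E)$ is given on $\mathcal N=\{1,\dots,p\}$. Let $C_1(\beta)$ count the nonzero coefficients, and let $C_2(\beta)$ count the edges $(j,j')\in\mathcal E$ with $|\beta_j|\ne|\beta_{j'}|$. The constrained problem of [21], with a coefficient bound added, is
$$\min_{\beta\in\mathcal C}S(\beta),\qquad S(\beta)=\|Y-X\beta\|^2,\qquad \mathcal C=\{\beta:C_1(\beta)\le s,\ C_2(\beta)\le c,\ \|\beta\|_\infty\le M\}.\tag{2}$$
Here $1\le s\le p$. Let $(N,K)$ be any pair such that $\mathcal C$ is covered by $N$ subspaces of dimension at most $K$. One may always take $N=\binom ps$ and $K=s$. The letter $C$ denotes a universal constant.

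A tree decomposition of a graph is a tree of vertex sets, called bags, with two properties. Each edge lies in a bag, and the bags containing any given vertex form a nonempty subtree.

**Definition 1 (Network of width $w$)** *A graph $H$ on $\mathcal N$ is a network of width $w$ if:*

* *it contains $\mathcal E$;*
* *it has a tree decomposition with bags of size at most $w$;*
* *whenever $W$ separates $A$ from $B$ in $H$, the predictors in $A$ and $B$ are conditionally independent given those in $W$.*

Thus $H$ has treewidth at most $w-1$. We assume that such an $H$ exists and that the bound $w\le p$ is known. Nothing is assumed about degrees, eigenvalues or partial correlations. Fix an accuracy $0<\delta\le1/10$.

The method replaces $\|Xv\|^2$ by a form that can be minimized along a tree.

**Definition 2 (Elimination tree)** *This is a rooted tree with at most $6p\log p$ nodes, each having at most two children. Node $a$ has a home set $J_a$ and a boundary $D_a$, with $|J_a|\le w$ and $|D_a|\le6w$. Its interior $I_a$ is the union of the home sets in its subtree. We require that:*

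* *the home sets partition $\mathcal N$;*
* *$D_a\cap I_a=\emptyset$, and the root has empty boundary;*
* *every $\mathcal E$-neighbor of $I_a$ lies in $I_a\cup D_a$;*
* *no edge of $\mathcal E$ joins the interiors of siblings.*

Let $P_a$ project onto the span of the columns indexed by $D_a$. For $v\in\mathbb R^p$, define from the leaves upward
$$y_a=\sum_{j\in J_a}v_jx_j,\qquad z_a=y_a+\sum_{b\text{ child of }a}P_bz_b,\qquad Q(v)=\sum_a\|(I-P_a)z_a\|^2.\tag{3}$$
We call $P_az_a$ the message of $a$. It lies in a space of dimension at most $6w$.

If $H$ is known, compute a tree decomposition in time $p^{O(w)}$ [1], and make it binary with at most $2p$ bags. Let $D_a$ be the intersection of bag $a$ with its parent, and let $J_a$ be the rest of the bag. This gives an elimination tree.

If $H$ is unknown, we construct the tree from $X$. For disjoint sets $A,B,W$, project the predictors in $W$ out of those in $A$ and $B$. Let $\rho$ be the largest cosine between the two residual spaces, with $\rho=0$ if either space is trivial. Put
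$$d(A,B\mid W)=\operatorname{artanh}\rho\in[0,\infty].$$
We write $d$ for the population quantity and $\hat d$ for the one computed from the columns of $X$.

**Lemma 1 (Small sets control large sets)** *Let $L,R,W$ partition $\mathcal N$. Suppose that $d(A,B\mid W)\le\eta<\infty$ whenever $A\subseteq L$, $B\subseteq R$ and $|A|+|B|\le2w$. Then, for all $A\subseteq L$ and $B\subseteq R$,*
$$\sinh d(A,B\mid W)\le\sqrt{2w(|A|+|B|)}\,\sinh\eta.$$

Set
$$\gamma=\frac{\delta}{12000\,w^{5/2}\sqrt{2s}\,\log p},\qquad\theta=8\gamma\sqrt w.$$
Fix $W$ with $|W|\le w$. A pair of disjoint nonempty sets $A,B\subseteq\mathcal N\setminus W$ is a *witness* if
$$|A|+|B|\le2w\quad\text{and}\quad\hat d(A,B\mid W)>\theta(|A|+|B|).$$
It is *minimal* if no other witness $(A',B')$ has $A'\subseteq A$ and $B'\subseteq B$. Link two indices outside $W$ if they belong to the same minimal witness or form an edge of $\mathcal E$. Call the resulting connected components the *$W$-classes*.

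Start with interior and boundary $(I,D)=(\mathcal N,\emptyset)$. At each node, let $T=I$ at even depth and $T=D$ at odd depth. Search for a set $W$, with $|W|\le w$, whose classes each contain at most $|T|/2$ elements of $T$. Stop if there is none.

Otherwise, distribute the classes between two sets $L,R$, each containing at most $2|T|/3$ elements of $T$. To do so, add classes to $L$ in decreasing order of their share of $T$, until $L$ holds at least $|T|/3$ elements of $T$ or no class remains. The node receives the home set $I\cap W$ and the children
$$\big(I\cap L,\ (D\cap L)\cup W\big),\qquad\big(I\cap R,\ (D\cap R)\cup W\big).\tag{4}$$
Children with empty interior are omitted. The construction uses $np^{O(w)}$ operations. Its result need not be a decomposition of $H$.

**Lemma 2 (Accuracy of the form)** *Assume one of the following.*

*(a) $H$ is unknown and $n\ge C\delta^{-2}w^5s\log^3p$.*

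*(b) $H$ is known and $n\ge C\delta^{-2}(K+\log N)$.*

*There is an event $\mathcal A$, determined by $X$, on which the construction gives an elimination tree and, for all $v\in\mathcal C-\mathcal C$,*
$$\big|Q(v)-\|Xv\|^2\big|\le0.4\,\delta\|Xv\|^2,\qquad\|Xv\|^2\ge n\,v^T\Sigma v/2.\tag{5}$$
*Its probability is at least $1-4/p$ in case (a) and $1-4e^{-n\delta^2/C}$ in case (b).*

## 3 Computation

Given a current estimate $b\in\mathcal C$, define
$$\Psi_b(\beta)=S(b)-2(Y-Xb)^TX(\beta-b)+\frac{Q(\beta-b)}{1-0.4\delta}.$$

**Algorithm 1:**

**Step 1. (Initialization)** Construct the elimination tree. Choose a tolerance $\zeta>0$ and set $b=0$.

**Step 2. (Iteration)** By dynamic programming, find $b'\in\mathcal C$ with $\Psi_b(b')\le\min_{\mathcal C}\Psi_b+\zeta/2$.

**Step 3. (Stopping rule)** If $S(b')\ge S(b)-\zeta/2$, return $\tilde\beta=b$. Otherwise set $b=b'$ and repeat Step 2.

**Theorem 1** *On the event $\mathcal A$ of Lemma 2, for every $Y\in\mathbb R^n$, Algorithm 1 returns $\tilde\beta\in\mathcal C$ such that*
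$$S(\tilde\beta)\le S(\beta)+\delta\|X(\tilde\beta-\beta)\|^2+\zeta\qquad\text{for all }\beta\in\mathcal C.\tag{6}$$
*In particular, $(1-\delta)S(\tilde\beta)^{1/2}\le(1+\delta)\min_{\mathcal C}S^{1/2}+\zeta^{1/2}$. The algorithm uses $(np\Lambda)^{O(w)}$ operations, where*
$$\Lambda=1+\big(\|Y\|^2+M^2\max_j\|x_j\|^2\big)/\zeta.$$

Operations are counted in exact real arithmetic. From now on take $\zeta=\delta^2\sigma^2$. Suppose $\Sigma_{jj}\le1$ and $\beta^0\in\mathcal C$. For fixed $w$ and $\delta$, the count is then polynomial in $n$, $p$ and $M/\sigma$, except with probability exponentially small in $n$ times $p$.

The term containing $\delta$ in (6) is proportional to the squared distance between the two fits. This allows the method to distinguish nearly collinear models.

## 4 Theory

### 4.1 The oracle estimator

For a vector $\beta$, keep the edges of $\mathcal E$ whose endpoints have equal nonzero magnitudes. The connected components of the support under these edges are its *groups*. Each group has a signed indicator vector, defined up to an overall sign. The collection of these vectors is the *grouping* $\mathcal G$ of $\beta$, and $V_{\mathcal G}$ is their span.

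**Definition 3 (Oracle estimator)** *Let $\mathcal G^0$ be the grouping of $\beta^0\neq0$. The oracle estimator $\hat\beta^{ol}$ is the least squares estimator over $V_{\mathcal G^0}$.*

This agrees with the definition in [21] when the graph is consistent in the sense used there. Our final estimator $\hat\beta$ is the least squares refit over the grouping of $\tilde\beta$.

### 4.2 Non-asymptotic probability error bounds

Put $p_0=C_1(\beta^0)$ and $c_0=C_2(\beta^0)$. Let $\mathcal S$ consist of the groupings, other than $\mathcal G^0$, of vectors with $C_1\le p_0$ and $C_2\le c_0$. For $\mathcal G\in\mathcal S$, define
$$\Delta_{\mathcal G}=\min_{\beta\in V_{\mathcal G}}\|X(\beta-\beta^0)\|^2.$$
Let $m(\mathcal G)$ count the signed groups belonging to exactly one of $\mathcal G$ and $\mathcal G^0$. Write $\chi_m$ for the norm of a standard normal vector in $\mathbb R^m$.

**Theorem 2 (Oracle reconstruction)** *Take $(s,c)=(p_0,c_0)$ and $M\ge2\|\beta^0\|_\infty$. On $\mathcal A$,*
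$$\mathbb P(\hat\beta\ne\hat\beta^{ol}\mid X)\le\sum_{\mathcal G\in\mathcal S}\mathbb P\Big(2\chi_{m(\mathcal G)}\ge(1-\delta)\sqrt{\Delta_{\mathcal G}}/\sigma-\delta\Big).\tag{7}$$
*The same bound holds for the probability that $\tilde\beta$ has the wrong grouping.*

The best test between two given means at squared distance $\Delta$ has error $\Phi(-\sqrt\Delta/(2\sigma))$. For fixed $m(\mathcal G)$, each term of (7) therefore has the optimal exponent $\Delta_{\mathcal G}/(8\sigma^2)$, up to a factor $(1-\delta)^2$, as $\Delta_{\mathcal G}/\sigma^2\to\infty$.

To compare with [21], let $A_0$ be the true support. For a grouping with support $A$, put $i(\mathcal G)=i(A)=\max(1,|A_0\setminus A|)$. Let $\mathcal S_A$ contain the members of $\mathcal S$ with support $A$, and let $|\mathcal G|$ be the number of groups. Define
$$C_{\min}=\min_{\mathcal G\in\mathcal S}\frac{\Delta_{\mathcal G}}{n\,i(\mathcal G)},\qquad K^*=\max_{\mathcal G\in\mathcal S}\frac{|\mathcal G|}{i(\mathcal G)},\qquad S^*=\max_A|\mathcal S_A|^{1/i(A)}.$$

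**Corollary 1** *In Theorem 2, take $\delta=1/10$. The right side of (7) is at most $2/p$ if*
$$C_{\min}\ge40\,\sigma^2\,\frac{2\log p+K^*+2\log S^*}{n}.\tag{8}$$
*If $\mathcal E=\emptyset$, it suffices that $C_{\min}\ge100\,\sigma^2\log p/n$.*

Condition (8) has the form of condition (6) of [21], with a larger constant and with competitors having the true support explicitly included. They cannot be omitted. For three identical predictors in one group, $(1,1,1)$ and $(3,3,-3)$ give the same mean.

Prediction requires neither separation nor exact tuning.

**Theorem 3 (Prediction)** *Suppose $\beta^0\in\mathcal C$. On $\mathcal A$, for each $x>0$, with conditional probability at least $1-e^{-x}$,*
$$(\tilde\beta-\beta^0)^T\Sigma(\tilde\beta-\beta^0)\le\frac{36\sigma^2}{n}\,(K+1+2\log N+2x).$$

With $N=\binom ps$ and $K=s$, this is the usual best subset rate $\sigma^2s\log(ep/s)/n$.

### 4.3 Limits of efficient reconstruction

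In the next theorem, algorithms are randomized Turing machines that may draw observations and read as many digits as their running time allows.

**Theorem 4** *There are two families of models (1), with $\Sigma_{jj}\le1$ and $M\ge2\|\beta^0\|_\infty$, having the following properties.*

*(a) In the first, $M/\sigma=2$ and the network is planar. It is the union of $\mathcal E$ and a conditional independence graph of $\Sigma$, each consisting of disjoint paths.*

*(b) In the second, $\mathcal E=\emptyset$, the network has width $3$, and $\log(M/\sigma)$ is polynomial in $p$.*

*In both families, (8) holds with probability at least $1-e^{-n/200}$ when $n\ge400p^2$. Unless $\mathrm{NP}=\mathrm{RP}$, neither family admits an algorithm that runs in time polynomial in $p$ and finds $A_0$ with probability at least $2/3$ in every model. This holds even if $\Sigma$, the network, $\mathcal E$, $p_0$, $c_0$, $M$ and $\sigma$ are given.*

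A minor-closed class of graphs with unbounded treewidth contains all planar graphs [17]. Part (a) thus rules out every minor-closed class not covered by Theorem 1. Part (b) explains why $M/\sigma$ enters the running time.

## 5 Examples

**Example 1 (Regulatory network).** In Example 1 of [21], target genes are conditionally independent given their transcription factor, and the grouping graph joins each factor to its targets. Here $w=2$. Lemma 2 holds at the same sample size for every value of the correlations.

**Example 2 (Linkage disequilibrium).** A Gaussian Markov chain of order $q$, with arbitrary position-dependent coefficients and the fused grouping graph, has $w=q+1$. For selection alone, the order of the predictors need not be known.

**Example 3 (Perfect correlation).** Let $x_1=x_2$, let $x_3$ be independent of them, and let all variances be one. Take $\mathcal E=\{(1,3)\}$ and $\beta^0=(\alpha,0,\alpha)$. Selection alone cannot distinguish the first two predictors. With $(p_0,c_0)=(2,0)$, however, the competitors are the empty model, the model $\{2\}$, and the group $\{1,3\}$ with opposite signs. Each has population squared distance at least $\alpha^2$ from the truth.

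**Example 4 (Grouping by value).** Lemma 2 and Theorems 1–3 hold, with the same proofs, if ties are defined by $\beta_j=\beta_{j'}$. Suppose $\mathcal E$ is connected and $c<p$. Cutting $c$ edges of a spanning tree gives $N=\binom{p-1}{c}$ and $K=c+1$. For a known network, Lemma 2 then needs only $O((c+1)\log p)$ observations, however many coefficients are nonzero.

## 6 Discussion

For Gaussian networks of bounded treewidth and polynomially bounded $M/\sigma$, the resistance of constrained least squares to collinearity can be obtained in polynomial time, without identifying the network.

The result is theoretical. Its constants are large, the exponent of the running time grows with $w$, and we report no numerical experiments. Erroneous edges of $\mathcal E$ count toward the width, and all variables of the network must be observed. We do not know whether $\log^3p$ can be reduced to $\log p$ for an unknown network. We also make no claim about the difference convex algorithm of [21].

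## 7 Appendix

We use two standard Gaussian bounds [8]. First, $\mathbb P(\chi_m\ge\sqrt m+\sqrt{2x})\le e^{-x}$. Second, the singular values of an $n\times k$ standard normal matrix, $k\le n$, lie within $\sqrt k+x$ of $\sqrt n$, each side failing with probability at most $e^{-x^2/2}$.

We also need one property of recursion (3). Allow arbitrary inputs $y_a\in\mathbb R^n$, and call $g_a=(I-P_a)z_a$ the outputs. A single input is split orthogonally at each node on its way to the root, where $P_a=0$. Its outputs therefore have total squared norm equal to its own. By linearity and the triangle inequality,
$$\Big(\sum_a\|g_a\|^2\Big)^{1/2}\le\sum_a\|y_a\|.\tag{9}$$

**Proof of Lemma 1:** Regard the predictors as vectors in $L^2$. For $j\notin W$, let $\xi_j$ be the residual of predictor $j$ given $W$. Write $F(U)=\operatorname{span}\{\xi_j:j\in U\}$.

Root a tree decomposition of $H$ and remove $W$ from its bags. For each element of $A\cup B$, mark one bag containing it. Close the marked set under lowest common ancestors. At most $2k$ bags are marked, where $k=|A|+|B|$.

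List the marked bags with ancestors first. For a marked bag $U$, let $U^-$ be its nearest marked proper ancestor, or the empty set if there is none. Put $U^+=U\cup U^-$. By closure under common ancestors, every marked bag in the branch of $U^-$ containing $U$ is $U$ or a descendant of $U$. The Markov property therefore shows that $F(U^+)\ominus F(U^-)$ is orthogonal to the span of all earlier bags. If $\bar U$ is the union of the marked bags, we obtain the orthogonal decomposition
$$F(\bar U)=\bigoplus_U\big(F(U^+)\ominus F(U^-)\big).\tag{10}$$

We claim that there is a linear map $\Gamma$ on $F(\bar U)$ with $\Gamma\xi_j=\xi_j$ for $j\in L$ and $\Gamma\xi_j=-\xi_j$ for $j\in R$. It exists on each $F(U^+)$, because $|U^+|\le2w$ and so $F(U^+\cap L)\cap F(U^+\cap R)=\{0\}$ by hypothesis. The intersection of $F(U^+)$ with the span of the earlier bags is exactly $F(U^-)$, where the definitions agree. The claim follows by induction.

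For $U\subseteq\bar U$, let $\rho_1,\rho_2,\dots$ be the canonical correlations between $F(U\cap L)$ and $F(U\cap R)$. The space $F(U)$ is an orthogonal sum of planes spanned by canonical pairs, and of lines on which $\Gamma=\pm I$. For a canonical pair of unit vectors $u,v$, the map $\Gamma$ exchanges the orthogonal vectors $u+v$ and $u-v$. Its squared Frobenius norm on that plane is
$$\frac{1-\rho}{1+\rho}+\frac{1+\rho}{1-\rho}=2+\frac{4\rho^2}{1-\rho^2}.$$
Consequently,
$$t(U):=\sum_i\frac{\rho_i^2}{1-\rho_i^2}=\frac14\Big(\big\|\Gamma|_{F(U)}\big\|_F^2-\dim F(U)\Big).$$

Both the squared Frobenius norm and the dimension are additive over an orthogonal decomposition of the domain. Hence (10) gives
$$t(\bar U)=\sum_U\{t(U^+)-t(U^-)\}.$$
Each $U^+$ has at most $w$ canonical pairs, and $\rho^2/(1-\rho^2)=\sinh^2(\operatorname{artanh}\rho)$. Thus
$$\sinh^2d(A,B\mid W)\le t(\bar U)\le2kw\sinh^2\eta.\qquad\square$$

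**Proof of Lemma 2(a):** The proof has five steps.

*Step 1: the event.* Let $\mathcal A$ be the event that, for every $k\le2s+7w$ and every $k$-sparse $v$,
$$e^{-\gamma\sqrt k}(v^T\Sigma v)^{1/2}\le n^{-1/2}\|Xv\|\le e^{\gamma\sqrt k}(v^T\Sigma v)^{1/2}.$$
Here $\gamma\sqrt k\le1/10$, so the second inequality in (5) follows. Choose $C$ so that $n\gamma^2\ge64\log p$. On a fixed support, factor out the kernel of the covariance and whiten. The singular value bound with $x=\gamma\sqrt{kn}/4$ gives failure probability at most $2e^{-\gamma^2kn/32}\le2p^{-2k}$. Summing over supports and sizes gives $\mathbb P(\mathcal A^c)\le4/p$. Assume $\mathcal A$ from now on.

*Step 2: properties of $d$.* Write $\|u\|_W$ for the distance from $u$ to the span of the predictors in $W$. Then $e^{d(A,B\mid W)}$ is the least $\lambda\in[1,\infty]$ such that
$$\|u+v\|_W\le\lambda\|u-v\|_W$$
for all $u$ and $v$ in the spans of $A$ and $B$, respectively. Indeed, the extremal squared ratio is $(1+\rho)/(1-\rho)$. The same holds for $\hat d$. It follows that, when $|A\cup B\cup W|\le k\le2s+7w$,
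$$\hat d\le d+2\gamma\sqrt k,\qquad d\le\hat d+2\gamma\sqrt k.\tag{11}$$
For disjoint $A,A',B,W$, it also gives
$$\hat d(A,B\mid W\cup A')\le\hat d(A\cup A',B\mid W).\tag{12}$$
To see this, absorb into $u$ the combination of columns in $A'$ that attains $\|u-v\|_{W\cup A'}$.

Finally, different components of $H-W$ have orthogonal residual spaces. Therefore
$$d(A,B\mid W)=\max_Ud(A\cap U,B\cap U\mid W),\tag{13}$$
where $U$ ranges over these components.

*Step 3: the classes.* Every test in the construction involves at most $3w$ predictors, so its error in (11) is at most $\theta/2$. Suppose a witness $(A,B)$ meets two components of $H-W$. By (13), a proper subpair $(A',B')$ satisfies
$$\hat d(A',B'\mid W)\ge\hat d(A,B\mid W)-\theta>\theta(|A|+|B|-1).$$
This subpair is a witness. Hence each minimal witness lies in one component of $H-W$. Since $\mathcal E\subseteq H$, so does each $W$-class.

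Now split the classes into $L$ and $R$. No witness has $A\subseteq L$ and $B\subseteq R$, since it would contain a minimal witness linking the two sides. Lemma 1 therefore applies with $\eta=20\gamma w^{3/2}\ge2w\theta+\theta/2$, and $\sinh\eta\le1.2\eta$. Let $A\subseteq L$, $B\subseteq R$ and $|A|+|B|\le k+6w$, where $1\le k\le2s$. By Lemma 1 and (11),
$$\hat d(A,B\mid W)\le24\gamma w^{3/2}\sqrt{2w(k+6w)}+2\gamma\sqrt{k+7w}\le100\gamma w^{5/2}\sqrt k.\tag{14}$$

*Step 4: the tree.* For any $T$, some bag $W$ of the decomposition of $H$ leaves at most $|T|/2$ elements of $T$ in each component of $H-W$ [17]. By Step 3, the search for $W$ always succeeds.

Interiors shrink by a factor of at least $3/2$ every two levels. There are thus at most $h=6\log p$ levels, each with at most $p$ nodes. By induction, boundaries have size at most $5w$ at even depth and $6w$ at odd depth, because $\frac23(6w)+w=5w$. No edge of $\mathcal E$ joins $L$ to $R$, so (4) preserves the remaining requirements of Definition 2.

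*Step 5: the form.* Fix a $2s$-sparse vector $v$ with support $U$. At node $a$, put
$$k_a=|U\cap I_a|,\qquad u_a=\sum_{j\in I_a}v_jx_j,\qquad r_a=(I-P_a)u_a.$$
Set $\rho=\delta/(20h)$ and $\rho_a=\rho\sqrt{k_a/(2s)}$. Thus $\rho_a$ is the right side of (14) with $k=k_a$. Index the children of $a$ by $L$ and $R$, taking the vectors of a missing child to be zero. By (12) and (14),
$$|r_L^Ty|\le\rho_a\|r_L\|\|y\|\tag{15}$$
for every $y$ spanned by the columns in $D_a\cup W\cup(U\cap I_R)$. The symmetric statement holds for $r_R$. Both are trivial if $k_a=0$.

Define
$$z_a^*=y_a+P_Lu_L+P_Ru_R,\qquad g_a^*=(I-P_a)z_a^*,\qquad f_a=P_a(r_L+r_R).$$
Since $u_a=z_a^*+r_L+r_R$,
$$\|r_a\|^2=\|g_a^*+r_L+r_R\|^2-\|f_a\|^2.$$
The vector $g_a^*$ is spanned by the columns in $D_a\cup W$. By (15), the three vectors $g_a^*,r_L,r_R$ have pairwise cosines at most $\rho$ in absolute value, and $\|f_a\|\le\rho_a(\|r_L\|+\|r_R\|)$. Hence $\|r_a\|^2$ lies within a factor $1\pm3\rho$ of
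$$\|g_a^*\|^2+\|r_L\|^2+\|r_R\|^2.$$
Let $Q_a^*$ be the sum of $\|g_b^*\|^2$ over the subtree of $a$, and let $Q^*$ be its value at the root. Induction gives
$$(1-3\rho h)Q_a^*\le\|r_a\|^2\le e^{3\rho h}Q_a^*.\tag{16}$$
In particular, $\|f_a\|\le2\rho_a\sqrt{Q_a^*}$. On each level, $\sum k_a\le2s$ and $\sum Q_a^*\le Q^*$. The Cauchy–Schwarz inequality, applied level by level, yields
$$\sum_a\|f_a\|\le2\rho h\sqrt{Q^*}.$$

Now $P_bu_b=P_bz_b^*+f_b$. Thus $z^*$ satisfies recursion (3) with the additional input $f_L+f_R$ at node $a$. By (9),
$$\big|\sqrt{Q(v)}-\sqrt{Q^*}\big|\le2\rho h\sqrt{Q^*}.$$
At the root, $r_a=Xv$. Combining this bound with (16) and $\rho h=\delta/20$ gives
$$(1-7\rho h)\|Xv\|^2\le Q(v)\le(1+8\rho h)\|Xv\|^2,$$
which proves (5). $\square$

**Proof of Lemma 2(b):** We resample the design in a way related to conditional knockoffs [10]. Take independent uniform signs $\tau_a$, and put $O_a=P_a+\tau_a(I-P_a)$. Process children before parents. At node $a$, multiply all columns in $I_a$ by the orthogonal matrix $O_a$. The columns in $D_a$ have not yet been changed at that time.

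Given the columns outside $I_a$, those inside equal a fixed linear combination of the columns in $D_a$, plus an independent matrix with independent centered Gaussian rows of a common law. The map $O_a$ fixes the first part and preserves the law of the second. The final matrix $X'$ therefore has the same law as $X$.

The vector $X'v$ is the value at the root of the recursion $\omega_a=O_a(y_a+\sum_b\omega_b)$. Conditionally on $X$, induction gives $\mathbb E\omega_a=P_az_a$. Let $\nu_a=\mathbb E\|\omega_a-\mathbb E\omega_a\|^2$. Independence of the subtrees gives
$$\nu_a=\|(I-P_a)z_a\|^2+\sum_{b\text{ child of }a}\nu_b.$$
Consequently, $Q(v)=\mathbb E(\|X'v\|^2\mid X)$.

If $v^T\Sigma v=1$, Jensen's inequality bounds the moment generating function of $Q(v)$ by that of $\chi_n^2$. Hence $\mathbb P(|Q(v)/n-1|>x)\le2e^{-nx^2/8}$ for $0<x<1$. The same bound holds for $\|Xv\|^2$. Both forms vanish almost surely on the kernel of $\Sigma$.

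The set $\mathcal C-\mathcal C$ is covered by $N^2$ subspaces of dimension at most $2K$. On each, factor out the kernel and take a $1/4$-net of the unit sphere, with at most $9^{2K}$ points. The supremum of the absolute value of a quadratic form on the sphere is at most twice its maximum on the net. Take $x=\delta/12$. Except with probability
$$4N^29^{2K}e^{-n\delta^2/1152},$$
both forms are then within a factor $1\pm\delta/6$ of $n\,v^T\Sigma v$ on all these subspaces. This implies (5) and the stated probability. $\square$

**Proof of Theorem 1:** By (5), for $b,\beta\in\mathcal C$,
$$S(\beta)\le\Psi_b(\beta)\le S(\beta)+\delta\|X(\beta-b)\|^2.$$
At termination, $S(b)\le S(b')+\zeta/2\le\Psi_b(\beta)+\zeta$ for every $\beta\in\mathcal C$. This proves (6). Each earlier iteration lowers $S$ by more than $\zeta/2$, so there are at most $1+2\|Y\|^2/\zeta$ iterations.

For $u,v\ge0$,
$$u^2\le v^2+\delta(u+v)^2+\zeta\quad\Longrightarrow\quad(1-\delta)u\le(1+\delta)v+\sqrt\zeta.\tag{17}$$
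This is immediate if $u+v\le\sqrt\zeta$, and otherwise follows on dividing by $u+v$. Together with (6) and the triangle inequality, it gives the second assertion.

It remains to implement Step 2. Put $\ell=\max_j\|x_j\|$ and let $0<\mu\le1$. For $v=\beta-b$ we have $\|v\|_1\le2sM$. Thus $\|Xv\|$, $\sqrt{Q(v)}$ and all message norms are at most $2sM\ell$.

We make two discretizations.

* Truncate each coefficient toward zero to a multiple of $\mu M$. This preserves zeros and ties, hence membership in $\mathcal C$. It changes $X\beta$ and the output vector of (3) by at most $s\mu M\ell$.
* Express each message in a fixed orthonormal basis of its space, and truncate its coordinates toward zero to multiples of $\mu M\ell$. This does not increase its norm. It acts as an additional input, of norm at most $\sqrt{6w}\,\mu M\ell$, at the parent.

By (9) and $\|Y-Xb\|\le\|Y\|$, each discretization changes $\Psi_b$ by at most $p^C\mu(\|Y\|^2+M^2\ell^2)$. Take $\mu^{-1}=\lceil8p^C\Lambda\rceil$. An exact minimizer of the discretized objective is then within $3\zeta/8$ of $\min_{\mathcal C}\Psi_b$.

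The discretized objective is a constant plus a sum over nodes. The term at $a$ depends only on $\beta_{J_a}$ and the children's messages. Let $N_a\subseteq D_a$ be the set of $\mathcal E$-neighbors of $I_a$ outside $I_a$. At node $a$, tabulate the least cost of its subtree for each value of:

* the coefficients on $N_a$;
* the discretized message;
* the number of nonzero coefficients in $I_a$;
* the number of edges meeting $I_a$ whose endpoints have unequal magnitudes.

For a child $a'$, we have $N_{a'}\subseteq N_a\cup J_a$. No edge meets both children's interiors. An edge that meets $I_a$ but neither child's interior has both endpoints in $J_a\cup N_a$. The table at $a$ is therefore obtained by enumerating the coefficients on $J_a\cup N_a$ and the compatible entries of the children's tables.

Each table has $(p/\mu)^{O(w)}$ entries. At the root, take the best entry whose counts are at most $s$ and $c$, and trace back. This gives the stated operation count. $\square$

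**Proof of Theorem 2:** Condition on $X$. For $\mathcal G\in\mathcal S$, let $F=XV_{\mathcal G}+XV_{\mathcal G^0}$. Let $F_0$ be the span of the images under $X$ of the signed groups common to $\mathcal G$ and $\mathcal G^0$. Let $e_{\mathcal G}$ be the norm of the projection of $\varepsilon$ onto $F\ominus F_0$, a space of dimension at most $m(\mathcal G)$. Outside an event whose probability is bounded by the right side of (7),
$$2e_{\mathcal G}+\delta\sigma<(1-\delta)\sqrt{\Delta_{\mathcal G}}\qquad\text{for every }\mathcal G\in\mathcal S.\tag{18}$$
Assume (18).

We first check that $\hat\beta^{ol}$ is unique and lies in $\mathcal C$. Deleting a true group with coefficient $\alpha$ gives some $\mathcal G\in\mathcal S$. Let $q$ be the residual of that group's signed column sum on the other true column sums. Then $\Delta_{\mathcal G}=\alpha^2\|q\|^2$, so $q\ne0$ by (18). The oracle's error in this coefficient has magnitude $e_{\mathcal G}/\|q\|<|\alpha|/2$. Hence $\|\hat\beta^{ol}\|_\infty\le M$. Every vector in $V_{\mathcal G^0}$ satisfies the other two constraints.

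Suppose that $\tilde\beta$ has grouping $\mathcal G\ne\mathcal G^0$. Let $Y'$ be the projection of $Y$ onto the corresponding space $F$, and put
$$u=\|Y'-X\tilde\beta\|,\qquad v=\|Y'-X\hat\beta^{ol}\|.$$
By (6) and (17), $(1-\delta)u\le(1+\delta)v+\delta\sigma$. The component of $\varepsilon$ in $F_0$ belongs to both model spaces. Therefore $v\le e_{\mathcal G}$ and $u\ge\sqrt{\Delta_{\mathcal G}}-e_{\mathcal G}$. These three inequalities contradict (18). The grouping is thus $\mathcal G^0$, and the refit is $\hat\beta^{ol}$. $\square$

**Proof of Corollary 1:** At most $p^{2i}$ supports of size at most $p_0$ have $i(A)=i$. Hence at most $(p^2S^*)^i$ competitors have $i(\mathcal G)=i$.

If some true group has at least two members, changing one sign gives a competitor with $|\mathcal G^0|$ groups and $i=1$. Otherwise, deleting a singleton gives one with $|\mathcal G^0|-1$ groups and $i=1$. Thus $|\mathcal G^0|\le K^*+1$ and $m(\mathcal G)\le i(2K^*+1)$.

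Take $x=i(3\log p+\log S^*)$. Under (8),
$$4\big(\sqrt{m(\mathcal G)}+\sqrt{2x}\big)^2\le8m(\mathcal G)+16x\le0.7\,\Delta_{\mathcal G}/\sigma^2.$$
Since $\Delta_{\mathcal G}/\sigma^2\ge80$, the square root of the last expression is at most $0.9\sqrt{\Delta_{\mathcal G}}/\sigma-0.1$. The corresponding term of (7) is therefore at most $e^{-x}$. The sum is at most $\sum_{i\ge1}p^{-i}\le2/p$.

If $\mathcal E=\emptyset$, then $S^*=1$ and $m(\mathcal G)\le2i$. Now $8m(\mathcal G)+16x\le64\,i\log p$, and the same argument applies. $\square$

**Proof of Theorem 3:** The vector $u=X(\tilde\beta-\beta^0)$ lies in one of $N$ subspaces of dimension at most $K+1$. With probability at least $1-e^{-x}$, the projection of $\varepsilon$ onto each has norm at most $\sigma t$, where $t=\sqrt{K+1}+\sqrt{2\log N+2x}$. Taking $\beta=\beta^0$ in (6) gives
$$(1-\delta)\|u\|^2\le2\sigma t\|u\|+\delta^2\sigma^2.$$
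Hence $\|u\|\le3\sigma t$. The second inequality in (5) finishes the proof. $\square$

**Proof of Theorem 4:** In the exact cover problem, one is given sets $T_1,\dots,T_m$ and must select some that partition the ground set. Satisfiability has a polynomial reduction, preserving the number of solutions, to planar monotone 1-in-3 satisfiability [11]. The latter is exact cover with a planar incidence graph: clauses are elements, and variables are sets. By [19], a randomized polynomial-time algorithm for instances with a unique solution would imply $\mathrm{NP}=\mathrm{RP}$. Each family below has one model for each such instance.

(a) Take independent standard normal variables $Z_e$, one for each element. For every incidence $e\in T_i$, create a predictor equal to $Z_e$. Join the predictors of each set by a path in $\mathcal E$, and join the copies of each $Z_e$ by another path. The latter paths form a conditional independence graph, since conditioning on one copy determines all of them. If all paths follow the cyclic orders of a planar embedding, their union is a subgraph of the medial graph and is planar.

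Let $\beta^0$ equal one on the predictors of the unique cover and zero elsewhere. Take $\sigma=1$ and $M=2$. The regression function is $\sum_eZ_e$. Also $c_0=0$, and $p_0$ is the number of elements.

A feasible support is a union of whole sets, of total size at most $p_0$. Unless it is the true cover, it misses an element, and its population squared distance from the truth is at least $1$. If it is the true cover but a set of size $r\ge2$ has a wrong sign pattern, the squared distance is at least $r-(r-2)^2/r\ge2$.

(b) Number the elements, and put
$$a_i=\sum_{e\in T_i}(m+1)^e,\qquad a_0=\sum_e(m+1)^e,\qquad\kappa^2=1+\sum_{i=1}^ma_i^2.$$
Exactly one subset of $a_1,\dots,a_m$ sums to $a_0$, namely the cover. Take independent standard normal predictors $Z_0,\dots,Z_m$, together with $Z_i'=(Z_i+a_iZ_0)/\kappa$ for $i\ge1$. The triangles $\{Z_0,Z_i,Z_i'\}$ form a network of width $3$.

Give $Z_i'$ the coefficient $\kappa$ if $T_i$ is in the cover, and give $Z_i$ the coefficient $1$ otherwise. Take $\sigma=1/\kappa$ and $M=2\kappa$. The regression function is $\sum_{i\ge1}Z_i+a_0Z_0$, and $p_0=m$.

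A support missing both $Z_i$ and $Z_i'$, for some $i\ge1$, has squared distance at least $1$. Any other feasible support chooses exactly one from each pair. If it chooses the primed predictor for $i\in U$, its squared distance is
$$\frac{\big(\sum_{i\in U}a_i-a_0\big)^2}{1+\sum_{i\in U}a_i^2},$$
which is at least $\sigma^2$ unless $U$ is the cover.

In both families, every competitor thus has population squared distance at least $\sigma^2$. For $n\ge400p^2$, the singular value bound gives $\Delta_{\mathcal G}\ge n\sigma^2/2$ for all $\mathcal G$, with probability at least $1-e^{-n/200}$. Then $C_{\min}\ge\sigma^2/(2p)$. Since $K^*\le p$ and $S^*\le2^p$, condition (8) follows.

The observations and all the side information can be generated without knowing the cover. The support reveals the cover, which can be checked. An algorithm as in the statement would therefore imply $\mathrm{NP}=\mathrm{RP}$. $\square$
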